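# THE STATISTICAL PRICE OF A REGULARIZING PRIOR IN LINEAR INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat Y=Kx+U$ be observed in a Hilbert space, where $U$ is Gaussian with trace class covariance $\delta\Sigma$ and $\Sigma^{-1/2}K$ satisfies a polynomial link condition. We call a prior *regularizing* if its posterior is a continuous function of $\hat Y$ in total variation. For non-degenerate Gaussian priors this is equivalent to the range condition of Florens and Simoni. We ask how fast such a posterior can contract.

We allow an arbitrary prior, either fixed or shrunk monotonically by a factor $g^{-1/2}$ with $1\le g\le1/\delta$. No regularizing prior contracts uniformly on a Sobolev ellipsoid faster than the larger of two quantities: the minimax rate, and an explicit function of $\delta\sqrt g$ determined by the spectrum of $\Sigma$. When the operators are simultaneously diagonal and satisfy a mild decay condition, one non-Gaussian prior attains this bound for every smoothness. The second quantity is then the worst-case error of the deterministic inverse problem at noise level $\delta\sqrt g$. Continuity alone can thus force a logarithmic rate where the minimax rate is polynomial.

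## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be real separable Hilbert spaces of infinite dimension and let $K:\mathcal X\to\mathcal Y$ be a known bounded operator. We wish to recover $x$ from

$$\hat Y=Kx+U,\qquad U\sim\mathcal N(0,\delta\Sigma).\tag{1.1}$$

A Bayesian solution of (1.1) is usually justified in two ways. At a given noise level, the posterior depends continuously on the data, so that the prior has removed the ill-posedness. As $\delta\downarrow0$, the posterior contracts around the true $x$ at the minimax rate.

Florens and Simoni [5] obtain both properties from one Gaussian prior $\mathcal N(x_0,g^{-1}\Omega_0)$. Continuity comes from their condition $\mathcal R(K\Omega_0^{1/2})\subset\mathcal R(\Sigma)$, which requires the prior to be smooth relative to the noise. The rate is then proved for a true function that is smooth relative to the prior. This raises a question. If the class of true functions is given in advance, and any prior may be used, can the two properties always be had together?

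We show that they cannot, and we find the exact loss in the diagonal case. The best rate available to a regularizing prior on an ellipsoid of smoothness $\beta$ is

$$\max\{\text{minimax rate},\ \omega_\beta(\delta\sqrt g)\},$$

where $\omega_\beta(t)$ is the optimal error of the deterministic problem with data error $t$. For a fixed prior, that problem therefore enters at a noise level equal to the *variance* $\delta$. If the scale of the prior is tied to that of the noise, so that $g=1/\delta$, the minimax rate is lost for every $\Sigma$.

Continuity of the posterior in the Hellinger distance, which has the same topology as total variation, underlies the notion of well-posedness of Stuart [16]. Sufficient conditions are given in [12], [13], [16] and [17]. Sprungk [15] observes that the stability constants deteriorate as the posterior concentrates. Contraction rates for (1.1) and its white noise version are obtained in [1], [9] and [11]. Apart from [5], the closest work is that of Agapiou, Larsson and Stuart [1], who prove Hellinger stability and contraction for the same Gaussian priors. None of these papers treats continuity as a constraint on the rate.

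Lower bounds above the minimax rate are known for Gaussian priors [2], [8]. The bounds of [10] hold for arbitrary priors, but concern the speed at which the mass outside a ball vanishes. To our knowledge, no restriction on contraction rates has been derived from well-posedness alone.

The main difficulty is that the usual lower bound argument [2] needs the prior to put enough mass near the truth, and an arbitrary prior comes with no such guarantee. We show that uniform contraction itself produces the required mass at some point of the ellipsoid. That point is found by following the posterior through a sequence of noise levels.

The model and the priors are described in the next two subsections. Section 2 contains the rates, Section 3 treats data-driven regularization parameters, and the proofs are in Section 4.

We write $\mathcal R(\cdot)$ for the range of an operator, and $u\asymp v$ if $u/v$ is bounded away from zero and infinity. The positive constants $c$ and $C$ may change from line to line.

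### 1.1. Sampling distribution and examples

The operator $\Sigma$ is known, positive, injective and trace class. Its eigenvalues are $l_1^2\ge l_2^2\ge\dots$, with $l_j>0$, and its eigenvectors are $\varphi_j$. We put $P^x_\delta=\mathcal N(Kx,\delta\Sigma)$ and write $\mathbf E_x$ for the corresponding expectation. The next two assumptions are those of [5], for a scale with geometric spectrum.

**ASSUMPTION A.1.** $\mathcal R(K)\subset\mathcal R(\Sigma^{1/2})$.

The operator $\tilde B=\Sigma^{-1/2}K$ is then bounded, and we write $|x|=\|\tilde Bx\|$.

**ASSUMPTION A.2.** *There are an orthonormal basis $(\psi_j)$ of $\mathcal X$ and constants $a\ge0$ and $0<\underline m\le\bar m$ such that, with $L\psi_j=j\psi_j$,*

$$\underline m\|L^{-a}x\|\le|x|\le\bar m\|L^{-a}x\|,\qquad x\in\mathcal X.$$

Both assumptions are in force throughout. For $\beta,R>0$ let $\|x\|_\beta=\|L^\beta x\|$ and $\mathcal X_\beta(R)=\{x:\|x\|_\beta^2\le R\}$. The minimax rate on this ellipsoid for the loss $\|\cdot\|$ is $\delta^{\beta/(2\beta+2a+1)}$; see [9], [14].

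The next assumption is not needed for any of our lower bounds.

**ASSUMPTION D.** *We have $K\psi_j=k_j\varphi_j$ with $k_j>0$. If $a=0$, then in addition $l_j\le C(i/j)^{\epsilon_0}l_i$ for some $\epsilon_0>0$ and all $i\le j$.*

Under D we have $k_j\asymp j^{-a}l_j$.

**EXAMPLE 1.** *White noise model.* Let $\hat Y(t)=\int_0^tx(u)du+\sqrt\delta\,W(t)$ in $L^2[0,1]$, where $W$ is a Brownian motion. Then $\Sigma=KK^*$ and $l_j\asymp j^{-1}$. All three assumptions hold with $a=0$ when the $\psi_j$ are the right singular functions of $K$.

**EXAMPLE 2.** *Smoothed regression.* Let $K$ be convolution on the circle with a wrapped Gaussian density, and let $\Sigma=KK^*$. This is the Gaussian limit of [5, Example 2] for a uniform design and a Gaussian kernel. All three assumptions hold with $a=0$ and the trigonometric basis, and $\log(1/l_j)\asymp j^2$ for $j\ge2$.

### 1.2. Prior measure and main assumptions

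By the Cameron–Martin theorem the measures $P^x_\delta$ are equivalent, and

$$p_\delta(y,x)=\frac{dP_\delta^x}{dP_\delta^0}(y)=\exp\Big\{\frac{[y,x]}\delta-\frac{|x|^2}{2\delta}\Big\},\qquad [y,x]=\sum_j\frac{\langle y,\varphi_j\rangle\langle\tilde Bx,\varphi_j\rangle}{l_j}.\tag{1.2}$$

For any Borel probability measure $\mu$ on $\mathcal X$, the posterior $\mu^y_\delta$ is proportional to $p_\delta(y,\cdot)\mu$ for $P^0_\delta$-almost every $y$.

**DEFINITION 1.** *The prior $\mu$ is regularizing if, for every $\delta>0$, some version of $y\mapsto\mu_\delta^y$ is continuous on $\mathcal Y$ in total variation.*

No modulus of continuity is prescribed, and no uniformity in $\delta$ is required. As in [5], the prior may shrink with the noise.

**ASSUMPTION B.** *At noise level $\delta\in(0,1]$ the prior is the law of $x=g^{-1/2}w$, where $w\sim\mu$ and $\mu$ does not depend on $\delta$. The function $g=g(\delta)$ is nonincreasing, and $1\le g\le1/\delta$.*

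We write $\Pi_\delta(\cdot\mid\hat Y)$ for the resulting posterior of $x$, and put $\alpha=\delta g\le1$. The posterior of $w$ is $\mu_\alpha^y$ evaluated at $y=\sqrt g\,\hat Y$.

The choice $g=1$ covers every fixed prior, hierarchical or not. The choice $\mu=\mathcal N(0,L^{-2s})$ gives the extended $g$-prior of [5], centred at zero. Priors whose shape changes with $\delta$, for instance through a truncation level, are not covered.

## 2. Main results

We first check that Definition 1 extends Assumption C.1 of [5] to arbitrary priors.

**PROPOSITION 2.1.** *A Gaussian prior with injective covariance $\Omega_0$ is regularizing if and only if $\mathcal R(K\Omega_0^{1/2})\subset\mathcal R(\Sigma)$.*

### 2.1. Asymptotic analysis

We say that the posterior *contracts at rate $r_\delta$* on $\mathcal X_\beta(R)$ if, for every $M_\delta\to\infty$,

$$\sup_{x_*\in\mathcal X_\beta(R)}\mathbf E_{x_*}\Pi_\delta\big(\|x-x_*\|>M_\delta r_\delta\mid\hat Y\big)\to0 .$$

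For $t>0$ let

$$n_\beta(t)=\min\{n\ge1:n^{-\beta-a}l_n\le t\},\qquad \omega_\beta(t)=n_\beta(t)^{-\beta},$$

and define

$$\varepsilon_\delta=\max\Big\{\delta^{\frac\beta{2\beta+2a+1}},\ \omega_\beta(\delta\sqrt g)\Big\}.\tag{2.1}$$

**THEOREM 2.1.** *Let Assumptions A.1, A.2 and B hold. Suppose that $\mu$ is regularizing, or merely that for one $\delta_0>0$ some version of $y\mapsto\mu^y_{\delta_0}$ is continuous in total variation at one point. Then for all $\beta,R>0$ there is $\theta>0$ such that*

$$\limsup_{\delta\downarrow0}\ \sup_{x_*\in\mathcal X_\beta(R)}\mathbf E_{x_*}\Pi_\delta\big(\|x-x_*\|>\theta\varepsilon_\delta\mid\hat Y\big)\ge\frac14 .$$

*In particular, the posterior does not contract on $\mathcal X_\beta(R)$ at any rate $o(\varepsilon_\delta)$.*

The theorem assumes no commutation between the operators and no regularity of the sequence $(l_j)$. In the diagonal case the bound is attained adaptively, with no logarithmic loss.

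**THEOREM 2.2.** *Let Assumptions A.1, A.2 and D hold. There is a regularizing prior $\mu$ such that, for every $g$ as in Assumption B and all $\beta,R>0$,*

$$\sup_{x_*\in\mathcal X_\beta(R)}\mathbf E_{x_*}\int\|x-x_*\|^2\,\Pi_\delta(dx\mid\hat Y)=\mathcal O(\varepsilon_\delta^2).\tag{2.2}$$

*Its posterior, in the Hellinger distance, and its posterior mean are Lipschitz in a neighbourhood of every $y\in\mathcal Y$.*

**REMARK 2.1.** Under D, as $t\downarrow0$,

$$\omega_\beta(t)\asymp\sup\{\|x\|:x\in\mathcal X_\beta(R),\ \|Kx\|\le t\}.$$

To see this, put $n=n_\beta(t)$. The vector $cn^{-\beta}\psi_n$ gives one inequality. For the other, bound the coordinates $j<n$ by means of $\|Kx\|\le t$, and the remaining ones by means of $\|x\|_\beta^2\le R$. The right side is the modulus that governs the optimal error in deterministic regularization [4].

For a fixed prior, the loss comes from requiring that the posterior probabilities of all events be stable. It disappears in a weaker topology.

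**THEOREM 2.3.** *Let Assumptions A.1, A.2 and D hold and let $g=1$. There is a prior that satisfies (2.2) for all $\beta,R>0$ with the minimax rate in place of $\varepsilon_\delta$, and whose posterior has, for every $\delta$, a version that is continuous on $\mathcal Y$ in the quadratic Wasserstein distance. In particular its posterior mean is continuous.*

### 2.2. Operators with geometric spectra

If $l_j^2\asymp j^{-c_0}$, then $\omega_\beta(t)\asymp t^{2\beta/(2\beta+2a+c_0)}$. Theorems 2.1 and 2.2 therefore give the following.

**COROLLARY 1.** *Let Assumptions A.1, A.2 and D hold, with $l_j^2\asymp j^{-c_0}$ for some $c_0>1$. Let $g=\delta^{-\eta}$ with $0\le\eta\le1$. The best contraction rate on $\mathcal X_\beta(R)$ among regularizing priors is $\delta^\kappa$, where*

$$\kappa=\min\Big\{\frac\beta{2\beta+2a+1},\ \frac{(2-\eta)\beta}{2\beta+2a+c_0}\Big\}.$$

*In particular, a fixed prior can be both regularizing and minimax if and only if $c_0\le2\beta+2a+2$.*

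Gaussian priors have a lower threshold.

**THEOREM 2.4.** *In the setting of Corollary 1 with $g=1$, the best contraction rate on $\mathcal X_\beta(R)$ among regularizing Gaussian priors with injective covariance is*

$$\delta^{\beta/\max\{2\beta+2a+1,\ c_0\}}.$$

Thus, for $2\beta+2a+1<c_0\le2\beta+2a+2$, fixed regularizing minimax priors exist, but none belongs to this Gaussian class. For every $c_0>2\beta+2a+1$, the prior of Theorem 2.2 improves on the whole class by a power of $\delta$.

### 2.3. Covariance operators equal to $KK^*$

Examples 1 and 2 both have minimax rate $\delta^{\beta/(2\beta+1)}$. As statistical experiments they are equivalent. They differ in the norm in which a perturbation of the data is measured.

In Example 1 we have $c_0=2$. A regularizing prior with $g=\delta^{-\eta}$ can be minimax if and only if $\eta\le2\beta/(2\beta+1)$. At $\eta=1$ the best rate is $\delta^{\beta/(2\beta+2)}$.

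In Example 2 we have $n_\beta(t)\asymp\sqrt{\log(1/t)}$. For every $g$ as in Assumption B, the best rate among regularizing priors is

$$(\log(1/\delta))^{-\beta/2}.$$

Hence any fixed prior that contracts at a polynomial rate on one ellipsoid has a posterior that is discontinuous in total variation at every point, for every version and every noise level.

## 3. Selecting the regularization parameter from the data

In [5, Section 3] the prior is written $\mathcal N(0,\frac\delta\tau\Omega_0)$, where the regularization parameter $\tau$ is there called $\alpha$. This parameter is either given a hyperprior $\pi$ or chosen by maximum marginal likelihood.

If $\pi$ does not depend on $\delta$, the first method satisfies Assumption B with

$$g=1/\delta,\qquad\mu=\int\mathcal N(0,\tau^{-1}\Omega_0)\,\pi(d\tau).$$

If the range of $\tau$ does not depend on $\delta$, the second method gives an estimator of the form

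$$\hat x=\sqrt\delta\;S(\hat Y/\sqrt\delta),\qquad S\text{ independent of }\delta.\tag{3.1}$$

Neither method can be both continuous and minimax.

**THEOREM 3.1.** *Let Assumptions A.1 and A.2 hold and let $\beta,R>0$. Then $\omega_\beta(\sqrt\delta)/\delta^{\beta/(2\beta+2a+1)}\to\infty$. Moreover:*

(i) *If $g=1/\delta$ and the posterior contracts at the minimax rate on $\mathcal X_\beta(R)$, then no version of it is continuous in total variation at any point.*

(ii) *If $S$ in (3.1) is measurable and bounded on some ball, then for some $c>0$*

$$\liminf_{\delta\downarrow0}\sup_{x_*\in\mathcal X_\beta(R)}P_\delta^{x_*}\big(\|\hat x-x_*\|\ge c\,\omega_\beta(\sqrt\delta)\big)>0 .$$

## 4. Proofs

We begin with three lemmas. The first contains all that we use about continuity.

**LEMMA 1.** *Under the continuity hypothesis of Theorem 2.1, there are $\epsilon,C>0$ such that, for all $u\in\mathcal Y$ with $\|\Sigma^{1/2}u\|\le\epsilon$,*

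$$\iint\exp\Big\{\langle u,\tilde B(w-w')\rangle-\frac{|w|^2+|w'|^2}{2\delta_0}\Big\}\mu(dw)\mu(dw')\le C.\tag{4.1}$$

**PROOF.** Write $p=p_{\delta_0}$ and $Z(y)=\int p(y,w)\mu(dw)$. Call $y$ *good* if the series in (1.2) converges for $\mu$-almost every $w$, if $Z(y)<\infty$, and if the given version equals $p(y,\cdot)\mu/Z(y)$. Almost every $y$ is good.

Let $y_0$ be the point of continuity. Choose $\epsilon$ so that any two posteriors with data within $(1+4\delta_0)\epsilon$ of $y_0$ are at total variation distance at most $1/2$.

For $u$ in the countable set of finite rational combinations of the $\varphi_j$, put $h_u=2\delta_0\Sigma^{1/2}u$. The measure $P^0_{\delta_0}$ is symmetric, has full support, and is quasi-invariant under translation by $h_u$. Hence there is a $y$ with $\|y-y_0\|\le\epsilon$ such that $-y$ and all the points $y+h_u$ are good. By (1.2),

$$p(y\pm h_u,w)=p(y,w)e^{\pm2\langle u,\tilde Bw\rangle}.$$

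The Hellinger affinity of the posteriors at $y+h_u$ and $y-h_u$ is therefore $Z(y)/\sqrt{Z(y+h_u)Z(y-h_u)}$. An affinity is at least one minus the total variation distance, so this ratio is at least $1/2$ when $\|\Sigma^{1/2}u\|\le2\epsilon$.

We also have

$$e^{\pm\langle u,\tilde Bw\rangle-|w|^2/(2\delta_0)}=\sqrt{p(y\pm h_u,w)\,p(-y,w)} .$$

By the Cauchy–Schwarz inequality, the left side of (4.1) is at most

$$Z(-y)\sqrt{Z(y+h_u)Z(y-h_u)}\le2Z(y)Z(-y).$$

Fatou's lemma extends the bound to all $u$ with $\|\Sigma^{1/2}u\|\le\epsilon$. ∎

The second lemma replaces a common basis. Put $c_1=4^{-a}\underline m$.

**LEMMA 2.** *For each $n\ge1$ there are unit vectors $e\in\mathcal X$ and $u\in\mathcal Y$ with $\tilde Be=|e|u$ and*

$$\|e\|_\beta\le(4n)^\beta,\qquad\|\Sigma^{1/2}u\|\le l_n,\qquad c_1n^{-a}\le|e|\le\|\tilde B^*u\|\le\bar mn^{-a}.$$

**PROOF.** The span of $\psi_{n+1},\dots,\psi_{3n+1}$ has dimension $2n+1$. It therefore contains a unit vector $e$ such that $\tilde Be$ is orthogonal to $\varphi_j$ and to $\tilde B\psi_j$ for all $j\le n$. Let $u=\tilde Be/|e|$ and $f=\tilde B^*u$.

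The first three inequalities follow at once, and $|e|=\langle f,e\rangle\le\|f\|$. Since $f$ is orthogonal to $\psi_1,\dots,\psi_n$, we have $\|f\|^2=\langle u,\tilde Bf\rangle\le\bar mn^{-a}\|f\|$. ∎

The third lemma turns posterior mass into prior mass. It combines the lower bound for the marginal likelihood of [7], used in the manner of [2], with the square root device of [19]. Write $\mathcal B(w,\rho)=\{w':|w'-w|\le\rho\}$.

**LEMMA 3.** *Let $Y\sim P_\alpha^{w_*}$, and suppose that $\mathbf E\,\mu_\alpha^Y(\|w-w_*\|\le r)\ge3/4$. Let $n\ge0$ be an integer, let $\rho=2\bar mr(n+1)^{-a}$, and let $\rho'>0$. Then there is $\bar w\in w_*+\mathrm{span}(\psi_1,\dots,\psi_n)$ with $\|\bar w-w_*\|\le r$ such that the set $S=\{\|w-w_*\|\le r\}\cap\mathcal B(\bar w,\rho)$ satisfies*

$$\log\frac1{\mu(S)}+\frac{|\bar w-w_*|^2}{8\alpha}\le\log\frac1{\mu(\mathcal B(w_*,\rho'))}+\frac{\rho^2+\rho'^2}\alpha+C(n+1),$$

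*where $C$ depends only on $a$.*

**PROOF.** In the ball of radius $r$ of $\mathrm{span}(\psi_1,\dots,\psi_n)$, take a maximal set that is $r(n+1)^{-a}$-separated for the norm $\|L^{-a}\cdot\|$. Comparing volumes, its cardinality satisfies

$$J\le3^n\big((n+1)^n/n!\big)^a\le(3e^a)^n .$$

Translate these points by $w_*$ to obtain $\bar w_1,\dots,\bar w_J$, and let $S_1,\dots,S_J$ be the corresponding sets. The coordinates $j>n$ of a vector of norm at most $r$ contribute at most $r(n+1)^{-a}$ to $\|L^{-a}\cdot\|$. By A.2, the $S_i$ therefore cover $\{\|w-w_*\|\le r\}$.

We may assume that $\mu(\mathcal B(w_*,\rho'))>0$. For an isonormal Gaussian process $\xi$ on $\mathcal Y$,

$$\frac{dP^w_\alpha}{dP^{w_*}_\alpha}(Y)=\exp\Big\{\frac{\xi(\tilde B(w-w_*))}{\sqrt\alpha}-\frac{|w-w_*|^2}{2\alpha}\Big\}.$$

Let $Z(S)$ be the $\mu$-integral of this ratio over $S$. The average of the first term of the exponent over $\mathcal B(w_*,\rho')$ is a centred Gaussian variable. By Jensen's inequality, with probability at least $1/2$,

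$$Z(\mathcal X)\ge D:=\mu(\mathcal B(w_*,\rho'))\,e^{-\rho'^2/(2\alpha)}.$$

On that event, $\mu^Y_\alpha(S_i)\le\min\{1,Z(S_i)/D\}\le\sqrt{Z(S_i)/D}$. The hypothesis then gives an index $i$ with

$$\mathbf E\sqrt{Z(S_i)}\ge\sqrt D/(4J).\tag{4.2}$$

Put $d=|\bar w_i-w_*|$ and $q=(d-\rho)_+/\sqrt\alpha$. If $q>0$, let $\zeta=\xi(\tilde B(\bar w_i-w_*))/d$. This variable is standard normal. Under $P^w_\alpha$ with $w\in S_i$, it is normal with variance one and mean at least $q$. Hence

$$\mathbf E\sqrt{Z(S_i)}\le\big(\mathbf Ee^{q\zeta/2}\big)^{1/2}\big(\mathbf E[Z(S_i)e^{-q\zeta/2}]\big)^{1/2}\le\sqrt{\mu(S_i)}\,e^{-q^2/8}.$$

For $q=0$ the final bound holds by Jensen's inequality. Together with (4.2) it gives $\mu(S_i)\ge De^{q^2/4}/(16J^2)$. The lemma follows from $(d-\rho)_+^2\ge d^2/2-\rho^2$. ∎

### 4.1. Proof of Proposition 2.1

Let $B=\tilde B\Omega_0^{1/2}$. At noise level $\delta$ the posterior is Gaussian, with covariance

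$$V=\delta\,\Omega_0^{1/2}(\delta I+B^*B)^{-1}\Omega_0^{1/2}\ge c\,\Omega_0,$$

where $c$ depends on $\delta$.

Suppose that the range condition holds. By [5, Theorem 2.1], the posterior mean is then an affine function of $y$ with linear part

$$A=\Omega_0^{1/2}(\delta I+B^*B)^{-1}(\Sigma^{-1/2}B)^*,\tag{4.3}$$

and $\Sigma^{-1/2}B$ is bounded. The Cameron–Martin norm of $Ah$ relative to $V$ is thus at most $C\|h\|$. By Pinsker's inequality the posterior is Lipschitz in total variation.

Conversely, let $\mu$ be regularizing. The probability measure proportional to $e^{-|w|^2/(2\delta)}\mu(dw)$ is Gaussian with covariance $V$. So the left side of (4.1), with $\delta_0=\delta$, is a constant multiple of $\exp\langle V\tilde B^*u,\tilde B^*u\rangle$, which is at least $\exp(c\|B^*u\|^2)$. Lemma 1 and homogeneity give

$$\|B^*u\|\le C\|\Sigma^{1/2}u\|,\qquad u\in\mathcal Y.\tag{4.4}$$

By Douglas' lemma [3], (4.4) is equivalent to $\mathcal R(B)\subset\mathcal R(\Sigma^{1/2})$, which is the range condition. ∎

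### 4.2. Proof of Theorem 2.1

Suppose that the conclusion fails for some $\theta\in(0,1)$. We derive a contradiction when $\theta$ is small. The constants $C$ below do not depend on $\theta$, $i$ or $k$.

Let $\delta_i=2^{-i}$, $g_i=g(\delta_i)$ and $\alpha_i=\delta_ig_i$. Then $g_i$ is nondecreasing and $\alpha_{i-1}/2\le\alpha_i\le1$. With $b=1/(2\beta+2a+1)$, put

$$N_i=\min\{\delta_i^{-b},\,n_\beta(\delta_i\sqrt{g_i})\},\qquad r_i=\theta\sqrt{g_i}\,N_i^{-\beta},\qquad\Gamma_i=\frac{r_i^2N_i^{-2a}}{\alpha_i}=\frac{\theta^2N_i^{-2\beta-2a}}{\delta_i}.$$

We have $\varepsilon_{\delta_i}=N_i^{-\beta}$, $N_i\to\infty$ and $\Gamma_i\ge\theta^22^{bi}$.

In terms of $w=\sqrt g\,x$, our supposition gives an $i_0$ such that, for $i\ge i_0$ and $Y\sim P^{w_*}_{\alpha_i}$,

$$\mathbf E\,\mu^Y_{\alpha_i}(\|w-w_*\|\le r_i)\ge\tfrac34\qquad\text{whenever }\|w_*\|_\beta\le\sqrt{Rg_i}.\tag{4.5}$$

We enlarge $i_0$ so that $N_i\ge2$ for $i\ge i_0$.

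*Step 1: the second term of (2.1) must dominate.* Let $n=\lceil N_i\rceil$. The ball of radius $6r_i$ in $\mathrm{span}(\psi_{n+1},\dots,\psi_{2n})$ contains $2^n$ points at mutual distance at least $3r_i$. All of them satisfy the constraint in (4.5) if $6\cdot4^\beta\theta\le\sqrt R$. A draw from the posterior then identifies the true point with probability at least $3/4$.

The Kullback–Leibler divergence of each corresponding law from $P^0_{\alpha_i}$ is at most $18\bar m^2\Gamma_i$. Fano's inequality gives $\frac34n\log2\le18\bar m^2\Gamma_i+\log2$, and hence

$$N_i\le C\Gamma_i,\qquad i\ge i_0.\tag{4.6}$$

If $N_i=\delta_i^{-b}$, then $\Gamma_i=\theta^2N_i$, which contradicts (4.6) for small $\theta$. Therefore $N_i=n_\beta(\delta_i\sqrt{g_i})$ for all $i\ge i_0$.

*Step 2: a point near which the prior has large mass.* Since $2^{-bi/2}\Gamma_i\to\infty$, there are arbitrarily large $k$ such that

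$$\Gamma_i\le2^{-b(k-i)/2}\Gamma_k,\qquad i_0\le i\le k.$$

Fix such a $k$. With $\gamma=b/(8a+4)$, put

$$n_i=\lfloor2^{-\gamma(k-i)}N_i\rfloor,\qquad\rho_i=2\bar mr_i(n_i+1)^{-a},\qquad G_i=2^{-b(k-i)/4}\Gamma_k .$$

We have $\rho_i^2/\alpha_i\le C2^{2a\gamma(k-i)}\Gamma_i\le CG_i$. Together with (4.6) and $\alpha_i\ge\alpha_{i-1}/2$, this gives

$$\frac{\rho_i^2+\rho_{i-1}^2}{\alpha_i}+n_i+1\le CG_i,\qquad i_0<i\le k.\tag{4.7}$$

We construct points $w_{i_0},\dots,w_k$, and write $F_i=-\log\mu(\mathcal B(w_i,\rho_i))\ge0$.

Start with $w_{i_0}=0$. For large $k$ we have $n_{i_0}=0$, so that $\mathcal B(0,\rho_{i_0})$ contains $\{\|w\|\le r_{i_0}\}$. This ball does not depend on $k$, and it has positive prior mass by (4.5). Since $G_{i_0}\to\infty$ as $k\to\infty$, we have $F_{i_0}\le G_{i_0}$ for large $k$.

Given $w_{i-1}$, apply Lemma 3 with

$$(\alpha,w_*,r,n,\rho')=(\alpha_i,w_{i-1},r_i,n_i,\rho_{i-1}),$$

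and let $w_i$ be the resulting point $\bar w$. Then

$$\|w_i-w_{i-1}\|_\beta\le n_i^\beta r_i\le\theta\sqrt{g_i}\,2^{-\gamma\beta(k-i)}.$$

Summing these increments gives $\|w_i\|_\beta\le C\theta\sqrt{g_i}\le\frac12\sqrt{Rg_i}$ for small $\theta$. Thus (4.5) applies at the next step, and the construction continues up to $k$.

By Lemma 3, (4.7) and $\alpha_i\le1$,

$$F_i+\tfrac18|w_i-w_{i-1}|^2\le F_{i-1}+CG_i .$$

The $G_i$ increase geometrically. It follows first that $F_i\le CG_i$, and then that $|w_i-w_{i-1}|\le C\sqrt{G_i}$. Summing once more,

$$\mu(\mathcal B(w_k,\rho_k))\ge e^{-C\Gamma_k},\qquad|w_k|^2\le C\Gamma_k.\tag{4.8}$$

*Step 3: two sets that violate Lemma 1.* Let $n=N_k=n_k$, and take $e$ and $u$ from Lemma 2. With $M=2\bar m/c_1$, put

$$w_\pm=w_k\pm Mr_ke.$$

These points satisfy the constraint in (4.5) if $4^\beta M\theta\le\sqrt R/2$. For $\rho'=\rho_k+Mr_k|e|$, we have $\mathcal B(w_\pm,\rho')\supset\mathcal B(w_k,\rho_k)$ and $\rho'^2\le\rho'^2/\alpha_k\le C\Gamma_k$.

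Apply Lemma 3 at $w_+$ and at $w_-$, and use (4.8). We obtain points $\bar w_\pm$ and sets

$$S_\pm=\{\|w-w_\pm\|\le r_k\}\cap\mathcal B(\bar w_\pm,\rho_k)$$

with $\mu(S_\pm)\ge e^{-C\Gamma_k}$ and $|\bar w_\pm-w_\pm|^2\le C\Gamma_k$. By the triangle inequality, $|w|^2\le C\Gamma_k$ on both sets.

For $w\in S_+$ and $w'\in S_-$,

$$\langle u,\tilde B(w-w')\rangle\ge2Mr_k|e|-2r_k\|\tilde B^*u\|\ge2\bar m\,r_kn^{-a}.$$

By Step 1 we have $l_n\le\delta_k\sqrt{g_k}\,n^{\beta+a}$, and so $r_kn^{-a}/l_n\ge\Gamma_k/\theta$.

Now apply (4.1) to the vector $\epsilon u/l_n$, and restrict the integral to $S_+\times S_-$. This gives

$$\exp\Big\{\Big(\frac{2\bar m\epsilon}\theta-C\Big)\Gamma_k\Big\}\le C .$$

For small $\theta$ the bracket is positive. Since $k$ can be taken arbitrarily large and $\Gamma_k\to\infty$, we have a contradiction. ∎

### 4.3. Proof of Theorem 2.2

We use independent blocks with a mixture over scales, an idea of Gao and Zhou [6], and add a penalty fitted to $\Sigma$. In this subsection and the next, $n$ runs through $1,2,4,\dots$ and $I_n=\{n,\dots,2n-1\}$. Put

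$$v_n(w)=\big(k_jl_j^{-1}\langle w,\psi_j\rangle\big)_{j\in I_n}\in\mathbb R^n,\qquad\text{so that}\qquad\|w\|^2\asymp\sum_nn^{2a}\|v_n(w)\|^2 .$$

Let $\sigma_n$ be the mixture of the uniform laws on the centred balls of $\mathbb R^n$ of radius $2^i$, $i\in\mathbb Z$, with weights proportional to $(1+i^2)^{-1}$. Under $\mu$ the blocks $v_n$ are independent, with laws proportional to

$$\mathsf D_0(dv)+\exp\Big\{-32n-\frac{(\|v\|-d_n)_+}{l_{2n}}\Big\}\sigma_n(dv),\tag{4.9}$$

where $\mathsf D_0$ is the unit mass at zero. Here we take $d_n=0$; another choice is made in Section 4.4. By the Borel–Cantelli lemma, only finitely many blocks are nonzero, so $\mu$ is a probability measure on $\mathcal X$.

*Continuity.* Let $T(w)=\sum_n\|v_n(w)\|/l_{2n}$. The measures (4.9) have mass at least one, so

$$\int e^Td\mu\le\prod_n(1+e^{-32n})<\infty .$$

Similarly $\int\|v_n\|^qd\mu\le C_qe^{-32n}$, so $\|w\|$ has moments of all orders. For $\mu$-almost every $w$, the sum $[y,w]$ is finite for all $y$, and $|[y,w]|\le\|y\|T(w)$.

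Fix $\delta$ and $y_0$. For all but finitely many $n$, the $n$th block of every $y$ with $\|y-y_0\|\le\delta/4$ has norm at most $\delta/2$. The remaining blocks contribute a bounded factor to the likelihood. Thus $p_\delta(y,w)\le Ce^{T(w)/2}$ on this ball, and for $y,y'$ in it,

$$|p_\delta(y,w)^q-p_\delta(y',w)^q|\le C\|y-y'\|\,T(w)e^{qT(w)/2},\qquad q\in\{\tfrac12,1\}.$$

The functions $T^2e^{T/2}$ and $(1+\|w\|)Te^{T/2}$ are $\mu$-integrable, and the normalizing constant at $y_0$ is positive. The two Lipschitz statements follow, and $\mu$ is regularizing.

*The risk in one block.* This part of the proof holds for any $d_n\ge0$. The blocks are independent under the posterior. In block $n$ put $t=v_n(x)/\sqrt\delta$ and $t_*=v_n(x_*)/\sqrt\delta$. The observation is $z=t_*+\xi$, with $\xi$ standard normal in $\mathbb R^n$.

The posterior $Q$ of $t$ is proportional to $e^{-F}\nu$, where

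$$F(t)=\tfrac12\|z-t\|^2+\Phi(t),\qquad\Phi(t)=\frac{(\sqrt\alpha\|t\|-d_n)_+}{l_{2n}},\qquad\nu=\mathsf D_0+e^{-32n}\sigma_n(\sqrt\alpha\,\cdot).$$

The function $\Phi$ is nonnegative, vanishes at zero, and is Lipschitz with constant $\Lambda_n=\sqrt\alpha/l_{2n}$. Since $\nu$ has mass at most 2, Jensen's inequality gives, for every Borel set $S$,

$$\int F\,dQ\le\log\int e^FdQ\le\log2+\sup_SF+\log\frac1{\nu(S)}.\tag{4.10}$$

Write $\mathsf R_n=\mathbf E\int\|t-t_*\|^2dQ$ and $\bar N=\delta^{-1/(2\beta+2a+1)}$. We bound $\mathsf R_n$ in two ways.

First let $n\le\bar N$, and let $S$ be the ball with centre $t_*$ and radius $\sqrt n$. For $x_*\in\mathcal X_\beta(R)$,

$$\|t_*\|+\sqrt n\le Cn^{-\beta-a}/\sqrt\delta=C\sqrt n\,(\bar N/n)^{\beta+a+1/2}.\tag{4.11}$$

Choose $i$ with $2^{i-1}<\sqrt\alpha(\|t_*\|+\sqrt n)\le2^i$. Since $\delta\le\alpha\le1$, we have $|i|\le C\log(e\bar N)$. The $i$th component of $\sigma_n$ then gives

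$$\log\frac1{\nu(S)}\le32n+C+\log(1+i^2)+n\log\Big(2+\frac{2\|t_*\|}{\sqrt n}\Big)\le Cn\log\frac{e\bar N}n .$$

Next, $\sup_SF\le\Phi(t_*)+\|\xi\|^2+n+\Lambda_n\sqrt n$, while for all $t$,

$$F(t)\ge\Phi(t_*)+\tfrac18\|t-t_*\|^2-\tfrac12\|\xi\|^2-2\Lambda_n^2 .$$

The term $\Phi(t_*)$ cancels in (4.10), and we obtain

$$\mathsf R_n\le C\big(n\log(e\bar N/n)+\Lambda_n^2\big),\qquad n\le\bar N.\tag{4.12}$$

If $\Phi$ vanishes on $S$, we may use $\Phi\ge0$ in place of the Lipschitz bound. In that case (4.12) holds without the term $\Lambda_n^2$.

Second, we claim that for every $n$,

$$\mathsf R_n\le C(\|t_*\|^2+e^{-n}).\tag{4.13}$$

Let $m_2=\int\|t\|^2dQ$. Taking $S=\{0\}$ in (4.10) gives $m_2\le4\|z\|^2+3$. This proves (4.13) when $\|t_*\|^2\ge n$.

Bounding the normalizing constant from below by the atom at zero, we also have

$$m_2\le e^{-32n}\sup_t\|t\|^2e^{\langle z,t\rangle-\|t\|^2/2}\le2e^{\|z\|^2-32n}.$$

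The geometric mean of the two bounds, with weights $15/16$ and $1/16$, gives $m_2\le Ce^{\|z\|^2/8-2n}$. If $\|t_*\|^2\le n$, then $\mathbf Ee^{\|z\|^2/8}\le e^{n/4}2^{n/2}\le e^n$. This completes the proof of (4.13).

*Summation.* The posterior risk is at most $C\delta\sum_nn^{2a}\mathsf R_n$. Let $N=\min\{\bar N,n_\beta(\delta\sqrt g)\}$, so that $\varepsilon_\delta=N^{-\beta}$, and take $\delta$ so small that $N>2$.

By (4.13), the blocks with $2n\ge N$ contribute at most $C(N^{-2\beta}+\delta)$. For the other blocks we use (4.12). Its first term contributes at most

$$C\delta\sum_{n\le\bar N}n^{2a+1}\log(e\bar N/n)\le C\delta\bar N^{2a+1}=C\bar N^{-2\beta}.$$

For its second term, let $n_*$ be the largest block size with $2n_*<N$, so that $n_*\ge N/4$. By monotonicity of $(l_j)$ if $a>0$, and by Assumption D if $a=0$,

$$\delta\sum_{n\le n_*}n^{2a}\Lambda_n^2=\delta^2g\sum_{n\le n_*}\frac{n^{2a}}{l_{2n}^2}\le C\delta^2g\,\frac{n_*^{2a}}{l_{2n_*}^2}\le Cn_*^{-2\beta}.$$

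The last inequality holds because $2n_*<n_\beta(\delta\sqrt g)$. All the contributions are $\mathcal O(N^{-2\beta})$, which proves (2.2). ∎

### 4.4. Proof of Theorem 2.3

Use (4.9) with $d_n=n^{-a}/\log(2n)$. Here $\alpha=\delta$.

By (4.11), there is $n_0$, independent of $\delta$ and of $x_*\in\mathcal X_\beta(R)$, such that $\Phi$ vanishes on $S$ whenever $n_0\le n\le\bar N$. For $n<n_0$, the constants $\Lambda_n$ are bounded. Hence $\mathsf R_n\le Cn\log(e\bar N/n)$ for all $n\le\bar N$. Using (4.13) for $n>\bar N$, the posterior risk is $\mathcal O(\bar N^{-2\beta})$.

For continuity, take as version the product of the block posteriors. Fix $\delta$ and $y_0$, and let $\|y-y_0\|\le\delta/8$. For all large $n$, the $n$th block of $y$ has norm at most $\delta/4$. The likelihood of that block is then at most $\exp\{\|v\|/(4l_{2n})\}$. On $\{\|v\|\ge2d_n\}$, the penalty in (4.9) is at least $\|v\|/(2l_{2n})$.

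It follows that the posterior second moment of $v_n$ is at most $4d_n^2+Ce^{-32n}$, uniformly over these $y$. Since $n$ is dyadic,

$$\sum_nn^{2a}(d_n^2+e^{-32n})<\infty.$$

So the product is a measure on $\mathcal X$, and its high blocks are small in mean square, uniformly near $y_0$. Each single block posterior is continuous in the quadratic Wasserstein distance, by dominated convergence. Coupling the blocks separately proves continuity of the product. ∎

### 4.5. Proof of Theorem 2.4

The minimax rate is a lower bound by Theorem 2.1. We show that $\delta^{\beta/c_0}$ is also one.

Let $\mu=\mathcal N(x_0,\Omega_0)$ be regularizing. Let $n=\lceil\delta^{-1/c_0}\rceil$, and take $e$ and $u$ from Lemma 2. By (4.4), $\|B^*u\|^2\le Cl_n^2\le C\delta$. From (4.3),

$$\tilde B(I-AK)=\delta(\delta I+BB^*)^{-1}\tilde B.$$

Jensen's inequality for the spectral measure of $BB^*$ gives

$$\langle\tilde B^*u,(I-AK)e\rangle=|e|\,\langle u,\delta(\delta I+BB^*)^{-1}u\rangle\ge\frac{\delta|e|}{\delta+\|B^*u\|^2}\ge cn^{-a}.$$

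By Lemma 2, $\|(I-AK)e\|\ge c$.

Under $P^{x_*}_\delta$, the error of a draw from the posterior is Gaussian with mean $-(I-AK)(x_*-x_0)$. For one of the two points $x_*=\pm\sqrt R(4n)^{-\beta}e$, this mean has norm at least $cn^{-\beta}$. The error then has norm at least $cn^{-\beta}$ with probability at least $1/2$. This proves the lower bound.

The matching upper bound is the familiar computation of [11]. Take $\mu=\mathcal N(0,L^{-2s})$ with $2(a+s)=\max\{2\beta+2a+1,c_0\}$. Then $s\ge\beta+\frac12$ and $k_jj^{-s}/l_j^2$ is bounded, so $\mu$ is regularizing by Proposition 2.1. With $N=\delta^{-1/(2a+2s)}$, the posterior risk is at most a constant times

$$\sum_j\frac{\delta^2\langle x_*,\psi_j\rangle^2}{(\delta+j^{-2(a+s)})^2}+\delta\sum_j\frac{j^{-2s}}{\delta+j^{-2(a+s)}}\le C(N^{-2\beta}+N^{1-2s})\le CN^{-2\beta}.\qquad∎$$

### 4.6. Proof of Theorem 3.1

The sequence $(l_n^2)$ is nonincreasing and summable, so $nl_n^2\to0$. Fix $\epsilon>0$ and let $n=\lceil\epsilon\,\delta^{-1/(2\beta+2a+1)}\rceil$. Then $n^{-\beta-a}l_n=o(\sqrt\delta)$, so $n_\beta(\sqrt\delta)\le n$ for small $\delta$. This proves the first assertion. Part (i) follows from it and from Theorem 2.1.

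For (ii), let $S$ be bounded on the ball with centre $y_0$ and radius $2\epsilon$. Take $e$ from Lemma 2 with $n=n_\beta(\sqrt\delta)$, and put $x_*=c'n^{-\beta}e$. For small $c'$ we have $x_*\in\mathcal X_\beta(R)$ and

$$\|Kx_*\|\le c'\bar m\,n^{-\beta-a}l_n\le\epsilon\sqrt\delta .$$

The event $\{\|U/\sqrt\delta-y_0\|<\epsilon\}$ has a positive probability that does not depend on $\delta$. On this event $\|\hat x\|\le C\sqrt\delta$, which is $o(\omega_\beta(\sqrt\delta))$ by the first assertion. Since $\|x_*\|=c'\omega_\beta(\sqrt\delta)$, the claim follows. ∎

## References

[1] Agapiou, S., Larsson, S. and Stuart, A.M. (2013), 'Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems', *Stochastic Processes and their Applications*, **123**, 3828–3860.

[2] Castillo, I. (2008), 'Lower bounds for posterior rates with Gaussian process priors', *Electronic Journal of Statistics*, **2**, 1281–1299.

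[3] Douglas, R.G. (1966), 'On majorization, factorization, and range inclusion of operators on Hilbert space', *Proc. Amer. Math. Soc.*, **17**, 413–415.

[4] Engl, H.W., Hanke, M. and Neubauer, A. (1996), *Regularization of Inverse Problems*, Kluwer, Dordrecht.

[5] Florens, J.-P. and Simoni, A. (2010), 'Regularizing priors for linear inverse problems', TSE Working Paper 10-175. Revised version in *Econometric Theory*, **32** (2016), 71–121. Our numbering refers to the working paper.

[6] Gao, C. and Zhou, H.H. (2016), 'Rate exact Bayesian adaptation with modified block priors', *Annals of Statistics*, **44**, 318–345.

[7] Ghosal, S., Ghosh, J.K. and van der Vaart, A.W. (2000), 'Convergence rates of posterior distributions', *Annals of Statistics*, **28**, 500–531.

[8] Giordano, M., Ray, K. and Schmidt-Hieber, J. (2022), 'On the inability of Gaussian process regression to optimally learn compositional functions', arXiv:2205.07764.

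[9] Gugushvili, S., van der Vaart, A.W. and Yan, D. (2020), 'Bayesian linear inverse problems in regularity scales', *Ann. Inst. H. Poincaré Probab. Statist.*, **56**, 2081–2107.

[10] Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015), 'On adaptive posterior concentration rates', *Annals of Statistics*, **43**, 2259–2295.

[11] Knapik, B.T., van der Vaart, A.W. and van Zanten, J.H. (2011), 'Bayesian inverse problems with Gaussian priors', *Annals of Statistics*, **39**, 2626–2657.

[12] Lasanen, S. (2011), 'Posterior convergence for approximated unknowns in non-Gaussian statistical inverse problems', arXiv:1112.0906.

[13] Latz, J. (2020), 'On the well-posedness of Bayesian inverse problems', *SIAM/ASA Journal on Uncertainty Quantification*, **8**, 451–482.

[14] Mair, B.A. and Ruymgaart, F.H. (1996), 'Statistical inverse estimation in Hilbert scales', *SIAM Journal on Applied Mathematics*, **56**, 1424–1444.

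[15] Sprungk, B. (2020), 'On the local Lipschitz stability of Bayesian inverse problems', *Inverse Problems*, **36**, 055015.

[16] Stuart, A.M. (2010), 'Inverse problems: a Bayesian perspective', *Acta Numerica*, **19**, 451–559.

[17] Sullivan, T.J. (2017), 'Well-posedness of Bayesian inverse problems in quasi-Banach spaces with stable priors', arXiv:1710.05610.

[18] Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, Springer. (Source for the Fano and Pinsker inequalities.)

[19] Walker, S. (2004), 'New approaches to Bayesian consistency', *Annals of Statistics*, **32**, 2028–2043.
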